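# Large deviations for the VC-dimension of random function classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random class of $k\geqslant 2^d$ binary functions on $[n]$ has VC-dimension at least $d$ with probability tending to 1 as $n\to\infty$. How fast is this convergence? For fixed $d\geqslant2$ and $k$, the failure probability is $e^{-n\rho(k,d)+o(n)}$. We prove that, as $d\to\infty$ with $1\leqslant k/2^d\leqslant(5+\sqrt5)/4=1.809\ldots$,
$$\rho(k,d)=k\left(\log 2-h(2^{d-1}/k)\right)+o(k),$$
where $h$ is the binary entropy. Equivalently, in this range a Hamming ball is, up to a factor $e^{o(k)}$, the largest family of subsets of $[k]$ with no Venn diagram of $d$ sets. Sauer's lemma saves at most a factor 2 over the trivial bound $2^k$ there. For the remaining ratios up to 2 we determine $\rho/k$ asymptotically to within $0.002$. We also compute $\rho$ exactly for $k=2^d$, and show that the formula fails for large fixed ratios.

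**Keywords:** Random binary functions, Vapnik-Chervonenkis dimension, large deviations, Venn diagrams

## 1 Introduction

Write $[n]=\{1,\ldots,n\}$. A class $F\subset\{0,1\}^{[n]}$ *shatters* a set of $d$ points if it has $2^d$ different restrictions to it. The *VC-dimension* $\mathrm{VC}(F)$ is the largest size of a shattered set. The same terms apply to families of sets, through their indicator functions. The basic link with cardinality is the following result of Sauer (1972).

**Lemma 1** *A family of more than $\sum_{i<L}\binom ki$ subsets of $[k]$ shatters a set of size $L$.*

A class of $k$ functions has VC-dimension at most $\lfloor\log_2k\rfloor$. Ycart and Ratsaby (2008, Lemma 3 and Remark 2) showed that a uniformly random class of $k$ functions attains this value with probability tending to 1 as $n\to\infty$. Our aim is to find how far their estimate can be improved. Let $P^*_{n,k}$ be the uniform law on classes of cardinality $k$, and for $k\geqslant2^d$ put
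$$\rho(k,d)=\lim_{n\to\infty}-\frac1n\log P^*_{n,k}\big(\mathrm{VC}(F)<d\big).$$
Their argument bounds this rate below by about $2^{-d2^d}/d$.

The rate is governed by an extremal problem. We have $\rho(k,d)=k\log2-\log M(k,d)$, where $M(k,d)$ is the largest size of a family of subsets of $[k]$ in which no $d$ members form a Venn diagram with all $2^d$ regions nonempty. The standard bounds are
$$\sum_{i<2^{d-1}}\binom ki\;\leqslant\;M(k,d)\;\leqslant\;\sum_{i<2^d}\binom ki.\tag{1}$$
The first holds because each set of such a diagram has at least $2^{d-1}$ elements. The second follows from Lemma 1, because a shattered set of size $2^d$ carries a diagram (Assouad (1983)).

Earlier work on (1) keeps $d$ fixed and lets $k$ grow. Improving on Gupta et al. (2019), Keevash et al. (2019) proved $M(k,3)=\Theta(k^3)$ and asked for a dual Sauer lemma for every $d$. See Džavoronok et al. (2026) for recent work on that question. The event $\mathrm{VC}(F)<\lfloor\log_2k\rfloor$ leads to the opposite regime, $2^d\leqslant k<2^{d+1}$. There the upper bound in (1) is at least $2^{k-1}$, so it gives at best $\rho\geqslant\log2$.

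The closest results we know in this regime are those of Lángi et al. (2016). They show that in a family of small density $\gamma$, some $\log_2k+O(\log\frac1\gamma\log\log\frac1\gamma)$ members separate all the pairs that the family separates. A Venn diagram must separate $2^d$ elements with exactly $d$ members, and our families have exponentially small density.

Our main result is as follows. Let $\varphi=(1+\sqrt5)/2$ and $h(p)=-p\log p-(1-p)\log(1-p)$, with natural logarithms. As $d\to\infty$, uniformly in $k\geqslant2^d$,
$$M(k,d)\leqslant e^{o(k)}\min_{1\leqslant r\leqslant\varphi}r^{2^d}(1+r^{-2})^k$$
(Proposition 1). For $k/2^d\leqslant(5+\sqrt5)/4$ this matches the lower bound in (1) up to $e^{o(k)}$, and gives the formula of the abstract (Proposition 2). On that scale, the cheapest way for a random class to shatter no $d$ points is that, at every point, fewer than $2^{d-1}$ of its functions equal 1. We do not determine the largest ratio up to which the formula holds.

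Section 2 relates the rate to Venn diagrams. Section 3 uses a determinant to reduce the extremal problem to families closed under taking subsets. Section 4 constructs, in any large family, a random member with weak correlations that contains each of many elements with probability above $1/2$. Section 5 builds a diagram from independent copies of it and proves the main results. Section 6 treats $k=2^d$ and large ratios.

## 2 Random classes and Venn diagrams

Given $A_1,\ldots,A_d\subset[k]$, the *pattern* of $x\in[k]$ is the set $\{i:x\in A_i\}\subset[d]$.

**Definition 1** *The sets $A_1,\ldots,A_d$ form a* $d$-diagram *if all $2^d$ patterns occur. A family is* $d$-free *if it contains no $d$-diagram. The largest size of a $d$-free family of subsets of $[k]$ is denoted by $M(k,d)$.*

**Lemma 2** *For $d\geqslant2$ and $k\geqslant2^d$, the limit $\rho(k,d)$ exists and equals $k\log2-\log M(k,d)$.*

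**Proof:** As in Section 2.2 of Ycart and Ratsaby (2008), $P^*_{n,k}$ is the law of the set of columns of a uniform $n\times k$ binary matrix, conditioned on the columns being distinct. This condition has probability tending to 1. View the rows as subsets of $[k]$. The VC-dimension is less than $d$ exactly when the rows form a $d$-free family. Before conditioning, this has probability at most $2^{2^k}(M(k,d)/2^k)^n$.

Conversely, all rows lie in a given largest $d$-free family with probability $(M(k,d)/2^k)^n$. That family contains every singleton, since a singleton belongs to no $d$-diagram. Given that all rows lie in it, the columns are therefore distinct with probability tending to 1. $\square$

## 3 Reduction to ideals

We first show that it is enough to realize almost all patterns. The missing ones are supplied by elements set aside in advance, in the spirit of Lemma 2.2 of Keevash et al. (2019).

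**Lemma 3** *Let $1\leqslant L\leqslant k$ and $Q=\sum_{i\leqslant L}\binom ki$. Let $\mathcal A$ be a $d$-free family on $[k]$ with $|\mathcal A|>Q$. Then there is a family $\mathcal A'$ on $[k]$, with $|\mathcal A'|\geqslant|\mathcal A|/(2kQ^2)$, in which any $d$ members realize at most $2^d-L$ patterns.*

**Proof:** For $B\subset[j]$, call $(j,B)$ *heavy* if more than $Q$ members $A\in\mathcal A$ satisfy $A\cap[j]=B$. The pair $(0,\emptyset)$ is heavy, and no pair $(k,B)$ is. Assign each $A$ to the heavy pair $(j,A\cap[j])$ with largest $j$. A pair receives at most $2Q$ members, so for some $j<k$ there are at least $|\mathcal A|/(2kQ)$ heavy pairs $(j,B)$.

By Lemma 1, the members extending such a $B$ shatter an $L$-subset of $[k]\setminus[j]$. The same $L$-set $C$ serves for at least a fraction $1/Q$ of these $B$. Let them form $\mathcal A'$.

Suppose that $B_1,\ldots,B_d\in\mathcal A'$ realize more than $2^d-L$ patterns. Elements outside $[j]$ all have the empty pattern, so at most $L$ patterns are missing on $[j]$. Each $B_i$ extends to a member of $\mathcal A$ with any prescribed trace on $C$. We can thus realize the missing patterns on $C$, a contradiction. $\square$

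An *ideal* is a family closed under taking subsets. We attach to a family $\mathcal A$ its ideal of standard monomials (see Anstee et al. (2002)). For $S\subset[k]$, let $w(S)=\sum_{x\in S}2^x$, and let $\chi_S$ be the function $A\mapsto\mathbb I(S\subset A)$ on $\mathcal A$. Define
$$\mathcal D(\mathcal A)=\big\{S:\ \chi_S\notin\operatorname{span}\{\chi_{S'}:w(S')<w(S)\}\big\}.$$
The corresponding functions form a basis of $\mathbb R^{\mathcal A}$, so $|\mathcal D(\mathcal A)|=|\mathcal A|$. If $S\notin\mathcal D(\mathcal A)$ and $x\notin S$, multiplying a linear relation for $\chi_S$ by $\chi_{\{x\}}$ shows that $S\cup\{x\}\notin\mathcal D(\mathcal A)$. Hence $\mathcal D(\mathcal A)$ is an ideal.

Distinct patterns can be lifted from this ideal back to $\mathcal A$, provided that they are sorted by size.

**Lemma 4** *Let $x_1<\cdots<x_q$ be elements of $[k]$, and let $J_1,\ldots,J_q$ be distinct subsets of $[d]$ with $|J_1|\leqslant\cdots\leqslant|J_q|$. Suppose that $S_i=\{x_j:i\in J_j\}$ belongs to $\mathcal D(\mathcal A)$ for every $i\in[d]$. Then some $A_1,\ldots,A_d\in\mathcal A$ give distinct patterns to $x_1,\ldots,x_q$.*

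**Proof:** For a permutation $\pi$ of $[q]$, put $S_i^\pi=\{x_j:i\in J_{\pi(j)}\}$. Consider the following function on $\mathcal A^d$:
$$\det\Big(\prod_{i\in J_l}\mathbb I(x_j\in A_i)\Big)_{l,j\in[q]}=\sum_\pi\operatorname{sgn}(\pi)\prod_{i=1}^d\chi_{S_i^\pi}(A_i).\tag{2}$$
Since $S_i\in\mathcal D(\mathcal A)$, there is a linear form $\lambda_i$ on $\mathbb R^{\mathcal A}$ with $\lambda_i(\chi_{S_i})=1$ and $\lambda_i(\chi_S)=0$ whenever $w(S)<w(S_i)$. Apply $\lambda_1\otimes\cdots\otimes\lambda_d$ to (2). The term of $\pi$ vanishes unless $w(S_i^\pi)\geqslant w(S_i)$ for all $i$. By the rearrangement inequality,
$$\sum_iw(S_i^\pi)=\sum_j2^{x_j}|J_{\pi(j)}|\leqslant\sum_j2^{x_j}|J_j|=\sum_iw(S_i).$$
A surviving term therefore has $S_i^\pi=S_i$ for all $i$. As the $J_j$ are distinct, $\pi$ is the identity, and the result is 1. So the determinant is nonzero for some $A_1,\ldots,A_d$. Its columns are then distinct, and so are the patterns. $\square$

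## 4 Weakly correlated members of a large family

For a random set $S$, let $S_x=\mathbb I(x\in S)$ and
$$\Phi(Z)=\sum_{x,y\in Z}\operatorname{Cov}(S_x,S_y)^2.$$
We write $H$ for entropy and $I$ for mutual information, and use their standard properties, including Pinsker's inequality (Cover and Thomas (2006)). Two auxiliary lemmas precede the construction. The first is the source of the golden ratio.

**Lemma 5** *Let $1\leqslant r\leqslant\varphi$ and $g(p)=h(p)+p\log r$. For $0\leqslant p\leqslant1$ and $0<u\leqslant1$, we have $g(p)\leqslant\log(1+r)$ and*
$$g(p)\leqslant\log(1+1/r)+\Big[u+\max(u,1-u)\big(2\min(p/u,1)-1\big)\Big]\log r.\tag{3}$$

**Proof:** For every real $s$, maximizing over $p$ gives
$$g(p)\leqslant\log(1+r^{1-s})+sp\log r.\tag{4}$$
The case $s=0$ is the first claim. It implies (3) when $p\geqslant u$, since the bracket is then at least 1. If $p<u$ and $u\geqslant1/2$, the bracket equals $2p$ and we take $s=2$.

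Now let $p<u<1/2$ and $v=2u$. The bracket equals $v-1+(4/v-2)p$. By (4) with $s=4/v-2$, it suffices to prove
$$r^{2-v}+r^{5-v-4/v}\leqslant1+r.$$
The first exponent is at least 1 and the second at most 0, so the left side is convex in $r$. Equality holds at $r=1$, so only $r=\varphi$ needs checking. There the inequality reads $\varphi^v-1\geqslant\varphi^{3-4/v}$.

The function $(\varphi^v-1)v^{-3/2}$ decreases on $(0,1]$, because $te^t/(e^t-1)\leqslant1+t<3/2$ for $0<t\leqslant\log\varphi$. Hence $\varphi^v-1\geqslant v^{3/2}/\varphi$. On the other hand, $1-1/v\leqslant\log v$ gives $\varphi^{4-4/v}\leqslant v^{4\log\varphi}\leqslant v^{3/2}$. $\square$

The second lemma says that revealing a little information makes a conditional mean stable. It is a form of the energy increment and pinning arguments of Tao (2006), Montanari (2008) and Raghavendra and Tan (2012). All its variables take finitely many values.

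**Lemma 6** *Let $W$ and $X$ be functions of a random variable $\xi$, where $X$ is a vector with $\|X\|_2^2\leqslant a$. For any $K>0$ there is a variable $V$, jointly distributed with $\xi$, such that $I(\xi;V\mid W)\leqslant a/K$ and, for every further variable $V'$,*
$$\mathbb E\big\|\mathbb E(X\mid W,V,V')-\mathbb E(X\mid W,V)\big\|_2^2\leqslant K\,I(\xi;V'\mid W,V)+1.\tag{5}$$

**Proof:** Put $\Psi(V)=\mathbb E\|\mathbb E(X\mid W,V)\|_2^2-K\,I(\xi;V\mid W)$. Its supremum over all conditional laws of $V$ given $\xi$ is at most $a$, and $\Psi\geqslant0$ for a constant $V$. Choose $V$ with $\Psi(V)\geqslant\max(0,\sup\Psi-1)$. The first claim follows from $\Psi(V)\geqslant0$. The second follows from $\Psi((V,V'))\leqslant\Psi(V)+1$, by Pythagoras' theorem and the chain rule. $\square$

**Lemma 7** *Let $\eta=1/m$, where $m\geqslant3$ is an integer. There are $K$ and $k_0$, depending only on $\eta$, with the following property. Let $k\geqslant k_0$, $Y\subset[k]$, $N\geqslant0$ and $1<r\leqslant\varphi$. Let $\mathcal D$ be a family of subsets of $Y$ such that*
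$$\sum_{S\in\mathcal D}r^{|S|}\geqslant(1+1/r)^{|Y|}\,r^{N+7\eta k}.\tag{6}$$
*Then there are a set $Z\subset Y$ with $|Z|\geqslant N$ and a random member $S$ of $\mathcal D$ such that $\mathbb P(x\in S)\geqslant1/2+\eta$ for all $x\in Z$, and $\Phi(Z)\leqslant Kk$.*

We generate a member of $\mathcal D$ one coordinate at a time, as in the coupling of Marton (1986). Along the way we select elements that it is likely to contain. The required law will be its conditional law given a record of the selections. Each selection is independent of the earlier coordinates given the record so far, so it does not disturb the conditional probabilities already obtained.

**Proof:** Put $T=16m^4$, $\delta=\eta/T^2$, $a=k/\eta$ and $k_0=T^2$. Let $\nu$ be the law on $\mathcal D$ proportional to $r^{|S|}$. For $S$ of law $\nu$,
$$H(S)+\mathbb E|S|\log r=\log\sum_{S'\in\mathcal D}r^{|S'|}.\tag{7}$$

*Step 1: batches.* Give the elements of $Y$ independent uniform times in $[0,1]$ and order them by time. Let the batch $Y_t$ consist of those with time in $((t-1)/T,t/T]$. Under $\nu$, let $q_x$ be the conditional probability of $x\in S$ given all earlier coordinates, and $p_x$ the same probability given only the earlier batches.

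Let $e_x(s)$ be the conditional entropy of $S_x$ given the other coordinates with time at most $s$, averaged over the times. It is nonincreasing in $s$, with values in $[0,\log2]$. The average over the times of $\mathbb Eh(p_x)-\mathbb Eh(q_x)$ is
$$\frac1T\sum_{t=1}^Te_x\Big(\frac{t-1}T\Big)-\int_0^1e_x(s)\,ds\leqslant\frac1T.$$
Fix times for which $\sum_x(\mathbb Eh(p_x)-\mathbb Eh(q_x))\leqslant k/T$. The Pinsker and Cauchy-Schwarz inequalities give
$$\sum_x\mathbb E|p_x-q_x|\leqslant k/\sqrt T.\tag{8}$$

*Step 2: the process.* We maintain a history $\xi_t$ and a record $W_t$, which is a function of $\xi_t$. Both are empty for $t=1$. Let $G=\{\eta,2\eta,\ldots,1\}$. For $t=1,\ldots,T$, do the following.

(a) Draw $V_t$ from the conditional law supplied by Lemma 6 for $\xi_t$, $W_t$, the constant $\delta^{-t}$ and the vector $X^t=(\min(p_x/u,1))_{x\in Y_t,\,u\in G}$. This vector is a function of $\xi_t$ and has squared norm at most $a$.

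(b) For $x\in Y_t$, let $u_x$ be the largest $u\in G$ such that
$$\mathbb E\big(\min(p_x/u,1)\mid W_t,V_t\big)\geqslant1/2+2\eta,$$
and put $\theta_x=\min(p_x/u_x,1)$. If there is no such $u$, put $u_x=\theta_x=0$. Write $\bar\theta_x=\mathbb E(\theta_x\mid W_t,V_t)$.

(c) For each $x\in Y_t$ in order, draw a fresh uniform $U_x\in(0,1)$ and set
$$S_x=\mathbb I(U_x\leqslant q_x),\qquad Z_x=\mathbb I(U_x\leqslant u_x),\qquad R_x=\mathbb I(U_x\leqslant\min(p_x,u_x)).$$

(d) With $Z^t=(Z_x)_{x\in Y_t}$, set $W_{t+1}=(W_t,V_t,Z^t)$ and $\xi_{t+1}=(\xi_t,V_t,(S_x,Z_x,R_x)_{x\in Y_t})$.

The set $S$ so generated has law $\nu$. Finally, draw $V_{T+1}$ by Lemma 6 for $\xi_{T+1}$, $W_{T+1}$, the constant $K'=\delta^{-T-1}$ and the vector $(S_x)_{x\in Y}$. The full record is $W=(W_{T+1},V_{T+1})$.

*Step 3: many elements are selected.* For $x\in Y_t$ we claim that
$$\mathbb E\big(g(p_x)\mid W_t,V_t\big)\leqslant\log(1+1/r)+(u_x+5\eta)\log r.$$
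If $u_x=1$, this follows from $g\leqslant\log(1+r)$. Otherwise $u=u_x+\eta$ fails the test in (b), and we apply (3) with this $u$. The left side of (7) is at most $\sum_x\mathbb Eg(p_x)$. Comparing with (6), we obtain
$$\sum_x\mathbb EZ_x=\sum_x\mathbb Eu_x\geqslant N+2\eta k.\tag{9}$$

*Step 4: the later record says little about the earlier history.* Put $\iota_t=I(\xi_{t+1};W\mid W_{t+1})$. Given $(W_t,V_t)$, the vector $Z^t$ is independent of $\xi_t$. Hence
$$I(\xi_t;W\mid W_t,V_t)=I(\xi_t;W\mid W_{t+1})\leqslant\iota_t.\tag{10}$$
By the chain rule and Lemma 6, $\iota_{t-1}\leqslant a\delta^t+\iota_t$ and $\iota_T\leqslant a\delta^{T+1}$. Therefore
$$\iota_t\leqslant2a\delta^{t+1}=2\delta^tk/T^2.$$
Since $u_x$ is determined by $(W_t,V_t)$, inequality (5) with $V'=W$, together with (10), gives
$$\sum_{x\in Y_t}\mathbb E\big[(\mathbb E(\theta_x\mid W)-\bar\theta_x)^2\big]\leqslant\delta^{-t}\iota_t+1\leqslant3k/T^2.\tag{11}$$

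Now let $\zeta=(\xi_t,V_t,Z^t)$. Given $\zeta$, the variables $R_x$, $x\in Y_t$, are independent with means $Z_x\theta_x$. By Pinsker's inequality and this independence,
$$2\sum_{x\in Y_t}\mathbb E\big[\mathbb E(R_x-Z_x\theta_x\mid W,\zeta)^2\big]\leqslant\sum_{x\in Y_t}I(R_x;W\mid\zeta)\leqslant I(\xi_{t+1};W\mid\zeta)\leqslant\iota_t.$$
The last inequality holds because $\zeta$ determines $W_{t+1}$ and is determined by $\xi_{t+1}$. By Jensen's inequality,
$$\sum_{x\in Y_t}\mathbb E\big[\mathbb E(R_x-Z_x\theta_x\mid W)^2\big]\leqslant k/T^2.\tag{12}$$

Also $\mathbb E|S_xZ_x-R_x|\leqslant\mathbb E|p_x-q_x|$, and $Z_x$ is determined by $W$. Sum (11) and (12) over $t$, apply Cauchy-Schwarz, and add (8). This yields
$$\sum_{x\in Y}\mathbb E\Big[Z_x\,\big|\mathbb P(x\in S\mid W)-\bar\theta_x\big|\Big]\leqslant(\sqrt3+2)\frac k{\sqrt T}\leqslant\eta^2k.\tag{13}$$

*Step 5: fixing the record.* Let $Z=\{x:\mathbb P(x\in S\mid W)\geqslant1/2+\eta\}$. Whenever $Z_x=1$ we have $\bar\theta_x\geqslant1/2+2\eta$. By (13), the expected number of $x\notin Z$ with $Z_x=1$ is at most $\eta k$. Thus (9) gives $\mathbb E|Z|\geqslant N+\eta k$.

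Apply (5) to $V_{T+1}$, with $V'=S_y$. Since $S_y$ has conditional variance at most $1/4$,
$$4\sum_{x\in Y}\mathbb E\big[\operatorname{Cov}(S_x,S_y\mid W)^2\big]\leqslant K'\log2+1.$$
Writing $\Phi_W$ for $\Phi(Y)$ under the conditional law given $W$, we get $\mathbb E\Phi_W\leqslant K'k$. Some value of $W$ therefore satisfies $|Z|-\eta\Phi_W/K'\geqslant N$. For this value, $|Z|\geqslant N$ and $\Phi_W\leqslant K'k/\eta$. The corresponding conditional law of $S$ proves the lemma, with $K=K'/\eta$. $\square$

**Remark 1** *The bound $r\leqslant\varphi$ in Lemma 7 cannot be relaxed. Split $Y=[k]$ into pairs, and let $\mathcal D$ consist of the sets containing no pair. Then $|Z|\leqslant k/2$. But for $r>\varphi$ we have $1+2r>(1+1/r)^2r$, so (6) holds with $N>k/2$ when $\eta$ is small.*

## 5 Asymptotics for the rate

Independent copies of the random set just constructed supply the sorted patterns needed in Lemma 4.

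**Lemma 8** *Fix $0<\eta<1/2$ and $K>0$, and let $N=2^d$. Let $S$ be a random member of an ideal $\mathcal D$ on $[k]$. Let $Z$ be a set of $N$ elements with $\mathbb P(x\in S)\geqslant1/2+\eta$ for $x\in Z$ and $\Phi(Z)\leqslant KN$. Then there are $x_1<\cdots<x_q$ and distinct $J_1,\ldots,J_q\subset[d]$ of nondecreasing sizes, such that $\{x_j:i\in J_j\}\in\mathcal D$ for all $i$ and $q=N-o(N)$. The error term, as $d\to\infty$, depends only on $\eta$ and $K$.*

**Proof:** Put $\tau=1/2+\eta$. Deleting elements of $S$ independently, we may assume that $\mathbb P(x\in S)=\tau$ on $Z$ and $\Phi(Z)\leqslant(K+1)N$. Take independent copies $S^1,\ldots,S^d$, and let $\Lambda(x)=\{i:x\in S^i\}$. Cut $Z$ into consecutive blocks $B_0,\ldots,B_d$ with $|B_\ell|=\binom d\ell$. We shall match most $x\in B_\ell$ to distinct $\ell$-sets $J\subset\Lambda(x)$.

Let $\Gamma\subset[d]$ have size $d'=\lceil(1-\eta)d\rceil$, and put
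$$\Delta_{\ell,\Gamma}=\sum_{J\subset\Gamma}\Big|\,\big|\{x\in B_\ell:\Lambda(x)\cap\Gamma=J\}\big|-|B_\ell|\,\tau^{|J|}(1-\tau)^{d'-|J|}\Big|.$$
Reveal the sets $S^i$, $i\in\Gamma$, one at a time. Those already revealed partition $B_\ell$ into at most $2^{d'}$ cells $C$. The next set increases the corresponding discrepancy by at most $2\sum_C\big||S^i\cap C|-\tau|C|\big|$. By Cauchy-Schwarz, $\operatorname{Var}|S^i\cap C|\leqslant|C|\,\Phi(C)^{1/2}$. By Hölder's inequality, the expected increase is thus at most
$$2\sum_C|C|^{1/2}\Phi(C)^{1/4}\leqslant2N^{1/2}\Phi(Z)^{1/4}2^{d'/4}.$$
It follows that $\mathbb E\Delta_{\ell,\Gamma}=O(dN^{1-\eta/4})$.

Now choose $\Gamma$ uniformly, independently of the $S^i$. Given these sets and $\Gamma$, couple a uniform $x\in B_\ell$ with a set $J^*$ containing each element of $\Gamma$ independently with probability $\tau$. We can arrange that $J^*=\Lambda(x)\cap\Gamma$ except with probability at most $\Delta_{\ell,\Gamma}/|B_\ell|$. Let $J$ be a uniform $\ell$-subset of $J^*$ if $|J^*|\geqslant\ell$, and a uniform $\ell$-subset of $[d]$ otherwise.

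Given the $S^i$ alone, $x$ is uniform on $B_\ell$, and by symmetry $J$ is uniform on the $\ell$-subsets of $[d]$. By Birkhoff's theorem on doubly stochastic matrices, their joint law is a mixture of bijections. Choose for each $\ell$ a bijection $x\mapsto J(x)$ with the fewest failures $J(x)\not\subset\Lambda(x)$. The expected total number of failures is at most
$$O(d^2N^{1-\eta/4})+N\,\mathbb P\big(\mathrm{Bin}(d',\tau)<\mathrm{Bin}(d,1/2)\big),$$
where the binomial variables are independent. This is $o(N)$, because $(1-\eta)\tau>1/2$.

Fix an outcome with $o(N)$ failures and discard the failing elements. For the remaining ones, the sets $J(x)$ are distinct and sorted by size. Moreover $\{x:i\in J(x)\}$ is contained in $S^i$, so it belongs to $\mathcal D$. $\square$

We can now prove the dual Sauer bound.

**Proposition 1** *For every $\varepsilon>0$ there is $d_0$ such that, for all $d\geqslant d_0$, $k\geqslant2^d$ and $1\leqslant r\leqslant\varphi$,*
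$$M(k,d)\leqslant e^{\varepsilon k}\,r^{2^d}(1+r^{-2})^k.$$

**Proof:** The case $r=1$ is trivial. Let $r>1$ and $N=2^d$, and suppose that a $d$-free family $\mathcal A$ exceeds the bound. Choose $\eta=1/m$, $m\geqslant3$, with $2h(\eta)+7\eta<\varepsilon$. Put $L=\lfloor\eta k\rfloor$, so that $Q=\sum_{i\leqslant L}\binom ki\leqslant e^{h(\eta)k}<|\mathcal A|$. By the upper bound in (1), $N>L$, and hence $k<N/\eta$.

Take $\mathcal A'$ from Lemma 3 and let $\mathcal D=\mathcal D(\mathcal A')$. For large $d$,
$$|\mathcal D|\geqslant\frac{|\mathcal A|}{2kQ^2}\geqslant r^{N+7\eta k}(1+r^{-2})^k.$$
Let $Y$ contain each element of $[k]$ independently with probability $1/r$. Then
$$\mathbb E\sum_{S\in\mathcal D,\ S\subset Y}r^{|S|}=|\mathcal D|,\qquad\mathbb E(1+1/r)^{|Y|}=(1+r^{-2})^k.$$
So for some $Y$, the members of $\mathcal D$ contained in $Y$ satisfy (6).

Apply Lemma 7 and keep exactly $N$ elements of $Z$. Since $k<N/\eta$, Lemma 8 applies with constants depending only on $\eta$. By Lemma 4, some $d$ members of $\mathcal A'$ realize $N-o(N)$ patterns. As $L\geqslant\lfloor\eta N\rfloor$, this exceeds $N-L$ for large $d$, contradicting Lemma 3. $\square$

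**Proposition 2** *As $d\to\infty$, uniformly for $2^d\leqslant k\leqslant\frac{5+\sqrt5}4\,2^d$,*
$$\frac{\rho(k,d)}k=\log2-h\Big(\frac{2^{d-1}}k\Big)+o(1).\tag{14}$$
*For larger $k$, the right side of (14) remains an upper bound, and*
$$\frac{\rho(k,d)}k\geqslant\log\frac2{1+\varphi^{-2}}-\frac{2^d}k\log\varphi-o(1).\tag{15}$$

**Proof:** Put $\alpha=2^{d-1}/k$. By (1) and Stirling's formula, $\log M(k,d)\geqslant kh(\alpha)-O(\log k)$. For $r=\sqrt{(1-\alpha)/\alpha}$ we have $r^{2^d}(1+r^{-2})^k=e^{kh(\alpha)}$. This $r$ is at most $\varphi$ exactly when $k/2^d\leqslant(1+\varphi^2)/2=(5+\sqrt5)/4$. Apply Proposition 1 with this $r$ in that range, and with $r=\varphi$ beyond it. Lemma 2 concludes the proof. $\square$

| $k/2^d$ | 1.25 | 1.5 | 1.75 | 1.9 | 2 |
|---|---|---|---|---|---|
| upper bound | .0201 | .0566 | .0949 | .1168 | .1308 |
| lower bound | .0201 | .0566 | .0949 | .1164 | .1290 |

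**Tab. 1:** Bounds on $\rho(k,d)/k$ as $d\to\infty$.

**Remark 2** *As a function of $\alpha$, the bound (15) is tangent to the convex function in (14). For $k\leqslant2^{d+1}$ their gap is therefore largest at $k=2^{d+1}$, where it is below $0.002$. Taking $d=\lfloor\log_2k\rfloor$ gives, to this accuracy and for every large $k$, the normalized rate at which the VC-dimension converges to $\lfloor\log_2k\rfloor$.*

## 6 The critical size and large ratios

For $k=2^d$, formula (14) says only that $\rho=o(k)$. Here the exact value follows from a variant of the subspace argument of Mészáros reported in Lángi et al. (2016).

**Proposition 3** *For $k=2^d$,*
$$M(k,d)=2^k-\frac k{2(k-1)}\binom k{k/2}.$$
*In particular $\rho(k,d)\sim1/\sqrt{2\pi k}$ as $d\to\infty$.*

**Proof:** The sets of a $d$-diagram have size $k/2$, and one of them separates the elements 1 and 2. Removing from the power set all $k/2$-sets that separate 1 and 2 thus leaves a $d$-free family, of the stated size.

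Conversely, let $\mathcal A$ be $d$-free, and identify $[k]$ with $\mathbb F_2^d$ by a uniform bijection. The support of each of the $k-1$ nonzero linear forms is a uniform $k/2$-set. The supports of a basis form a $d$-diagram, so at most $k/2-1$ of these supports lie in $\mathcal A$. Taking expectations, $\mathcal A$ misses at least a fraction $k/(2(k-1))$ of the $k/2$-sets. $\square$

Finally, some upper limit on $k/2^d$ is necessary in (14). The example is a layer of a random ideal. Random ideals were used for a related trace problem by Bukh and Goaoc (2019).

**Proposition 4** *For every sufficiently large fixed integer $b$, formula (14) fails along $k=b2^d$, $d\to\infty$.*

**Proof:** Let $N=2^d$. Since $e^{kh(1/(2b))}\leqslant(2eb)^{N/2}$, it is enough to show that $M(k,d)\geqslant b^{2N/3}$ for large $d$. Choose $j$ with $\log b\leqslant2^j<2\log b$, and put $c=32\cdot2^j$. Draw $cNb^j$ independent uniform tuples from $[k]^j$. Call a set *clean* if no drawn tuple has all its entries in it.

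A given $N$-set contains fewer than $cN/2$ tuples with probability at most $e^{-cN/8}$, by Chernoff's bound. There are at most $(eb)^N\leqslant e^{cN/16}$ such sets. Now label an $N$-set bijectively by $\{0,1\}^d$. Conditioned on lying in this set, a tuple lies in none of the $d$ halves $\{z:z_i=1\}$ with probability $(1-2^{-j})^d$. A $d$-diagram of clean sets would give a labelled $N$-set with all these halves clean. For large $d$, the probability that one exists is thus at most
$$e^{-cN/16}+k^N(1-2^{-j})^{dcN/2}\leqslant2e^{-cN/16}.$$

A given set of size $3N/4$ is clean with probability at least $\beta=\exp(-2c(3/4)^jN)$, and $\beta\geqslant4e^{-cN/16}$ for large $b$ and $d$. With probability at least $\beta/2$, it is therefore clean and the family of clean sets is $d$-free. Hence
$$M(k,d)\geqslant\frac\beta2\binom k{3N/4}\geqslant\frac12\,b^{(3/4-128(3/4)^j)N}\geqslant b^{2N/3}.\qquad\square$$

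## References

R. Anstee, L. Rónyai, and A. Sali. Shattering news. *Graphs Combin.*, 18:59–73, 2002.

P. Assouad. Densité et dimension. *Ann. Inst. Fourier*, 33(3):233–282, 1983.

B. Bukh and X. Goaoc. Shatter functions with polynomial growth rates. *SIAM J. Discrete Math.*, 33:784–794, 2019.

T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

A. Džavoronok, T. Reizin, and J. Šošovička. Venn diagrams as forbidden hypergraph traces. arXiv:2607.17355, 2026.

A. Gupta, E. Lee, and J. Li. The number of minimum $k$-cuts: improving the Karger-Stein bound. arXiv:1906.00417, 2019.

P. Keevash, I. Leader, J. Long, and A. Z. Wagner. The extremal number of Venn diagrams. arXiv:1911.00487, 2019.

Z. Lángi, M. Naszódi, J. Pach, G. Tardos, and G. Tóth. Separation with restricted families of sets. *J. Combin. Theory Ser. A*, 144:292–305, 2016.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inform. Theory*, 32:445–446, 1986.

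A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 19:385–403, 2008.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Proc. SODA*, pages 373–387, 2012.

N. Sauer. On the density of families of sets. *J. Combin. Theory Ser. A*, 13:145–147, 1972.

T. Tao. Szemerédi's regularity lemma revisited. *Contrib. Discrete Math.*, 1:8–28, 2006.

B. Ycart and J. Ratsaby. VC-dimensions of random function classes. *Discrete Math. Theor. Comput. Sci.*, 10(1):113–128, 2008.
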